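# Restricted Eigenvalues of Kernel Matrices: Lower Bounds and Constructions

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Jin, Shen, and Zhu (2015) analyze the Nyström method for sparse kernel regression under the assumption that the restricted eigenvalue constant $\beta$ of the kernel matrix is moderate. In this paper, we study how small $\beta$ can be. For any $n$ points in $\mathbb R^d$ and any normalized scale mixture of Gaussian kernels, we prove that $\beta^2\ge n/(Cd)^d$, already at sparsity one. For bounded sparsity and $n\ge d^d$, a Gaussian kernel on suitable points attains this bound up to the value of $C$. There is a phase transition: if $d\log d\sim\gamma\log n$ with $0<\gamma<\infty$ and the sparsity is polylogarithmic, the best possible $\beta^2$ is $n^{\max(1-\gamma,0)+o(1)}$, and random points on a sphere achieve it. At fixed sparsity, these kernels admit a polylogarithmic $\beta$ if and only if $d=\Omega(\log n)$. For arbitrary kernels bounded by one, the optimal $\beta^2$ at sparsity $s$ is of order $s\log(en/s)$.

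## Introduction

Kernel methods work with an $n\times n$ matrix that is often too large to form. The Nyström method (Williams and Seeger 2001) replaces it by an approximation built from a few columns, and it is usually justified by the decay of the eigenvalues. For sparse kernel regression, Xu et al. (2015) proposed to rely on the restricted eigenvalue condition (Bickel, Ritov, and Tsybakov 2009) instead. Their recovery bound grows with a constant $\beta$, which they assume to be moderate, and they suggest obtaining this by keeping pairwise similarities small. The identity matrix has $\beta^2=n$. How much better a kernel matrix can be is left open.

The closest earlier work concerns the smallest eigenvalue of a radial kernel matrix. Narcowich and Ward (1991) bound it from below through the separation of the points, and Schaback (1994) bounds it from above through polynomial approximation. Coefficient vectors that annihilate polynomials are also used to compress kernel matrices (Harbrecht and Multerer 2022). Such vectors may be spread over exponentially many coordinates in $d$, so they need not lie in the cone that defines $\beta$. In super-resolution, it is well known that conditions of this type fail for a fixed smooth kernel on a fine grid (Candès and Fernandez-Granda 2014). We are not aware of earlier bounds that determine the best $\beta$ over all point sets and bandwidths.

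In this paper, we give such bounds for scale mixtures of Gaussians, which include the Gaussian, Laplace, Matérn, and rational quadratic kernels. In fixed dimension, none of them improves on the identity matrix by more than a constant factor. At bounded sparsity, polynomial improvements begin when $d$ is of order $\log n/\log\log n$, and we find their exact exponent. Gaussian kernels whose pairwise similarities stay bounded away from one need at least twice the dimension, asymptotically, to reach a given polynomial improvement. The main tool is a lemma on stable polynomial reproduction that needs no assumption on the position of the points.

## Restricted Eigenvalues for Sparse Kernel Regression

Let $K=[\kappa(x_i,x_j)]_{n\times n}$ be positive semidefinite with $K_{ii}\le1$. Sparse kernel regression fits the labels by $K\alpha$ with an $\ell_1$ penalty on $\alpha$. For $1\le s\le n$, let $\beta=\beta_s(K)\in[1,\infty]$ be the smallest number such that

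$$
\beta\|K\alpha\|_2\ge\sqrt n\,\|\alpha_J\|_2
\quad\text{whenever } |J|\le s,\ \ \|\alpha_{J^c}\|_1\le4\|\alpha_J\|_1. \tag{1}
$$

This is condition (6) of Xu et al. (2015), required for all supports as in Bickel, Ritov, and Tsybakov (2009). The former paper prints a minimum over $J$, but a guarantee for an arbitrary support needs the maximum. Clearly $\beta_s$ is nondecreasing in $s$.

The constant also governs how coarse an approximation the condition tolerates. Every Nyström approximation satisfies $0\preceq\widehat K\preceq K$. With $\delta=\|K-\widehat K\|$, each $\alpha$ in (1) obeys

$$
\|(K-\widehat K)\alpha\|_2^2\le\delta\|\alpha\|_1^2\le25s\delta\|\alpha_J\|_2^2 .
$$

Hence $\beta_s(\widehat K)\le2\beta_s(K)$ when $\delta\le n/(100s\beta^2)$. In the worst case, $m$ uniform landmarks give $\delta\approx n/m$ up to logarithms, so this argument asks for about $s\beta^2$ landmarks. It is useful only if $\beta^2\ll n$.

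We call $\kappa$ a *Gaussian mixture* if

$$
\kappa(x,y)=\varphi(|x-y|^2),\qquad \varphi(z)=\int_0^\infty e^{-tz}\,d\nu(t),
$$

where $\nu$ is a nonnegative measure of mass at most one. By Schoenberg (1938), these are exactly the continuous radial kernels bounded by one that are positive semidefinite in every dimension. The class is invariant under rescaling, and $\nu$ may depend on the data.

## Main Results

We write $|\cdot|$ for the Euclidean norm of a point and $\|K\|$ for the spectral norm. The letters $c,C$ denote positive universal constants that may change from line to line. Throughout,

$$
\rho=n^{1/d},\qquad L=\log(2s).
$$

We begin with the limit that applies to all kernels.

**Theorem 1** *Every positive semidefinite $K$ with $K_{ii}\le1$ satisfies $\beta_s(K)^2\ge cs\log(en/s)$. For all $s\le n$, some such matrix satisfies $\beta_s(K)^2\le Cs\log(en/s)$.*

Our main lower bound shows that Gaussian mixtures in low dimension stay far above this limit.

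**Theorem 2** *Let $K$ be the matrix of a Gaussian mixture on any $n$ points of $\mathbb R^d$, and let $1\le s\le n$.*

*(a) We have*
$$
\beta_s(K)^2\ge \frac{n}{(Cd)^d}.
$$
*If the kernel is a single Gaussian, the same bound holds for every $\widehat K$ with $0\preceq\widehat K\preceq K$, and hence for every Nyström approximation.*

*(b) If $2\le\rho\le d$, then $\beta_s(K)^2\ge c\,(ed/\rho)^{c\rho}$.*

For bounded $s$, both bounds are attained up to the values of the constants.

**Theorem 3** *For all $d$ and $s\le n$, each of the following holds for a Gaussian kernel on some $n$ points of $\mathbb R^d$.*

*(a) $\beta_s(K)^2\le C^d+n\,(CL/d)^d$.*

*(b) $\beta_s(K)^2\le(ed/\rho)^{CL\rho}$, provided that $2\le\rho\le d$.*

In the transition range, the points need not be designed.

**Theorem 4** *Let $n\to\infty$ with $d\log d/\log n\to\gamma\in(0,\infty)$ and $L=(\log n)^{o(1)}$. Draw $n$ independent uniform points on $S^{d-1}$. There is a bandwidth, depending only on $n,d,s$, for which the Gaussian kernel matrix satisfies*
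$$
\beta_s(K)^2=n^{\max(1-\gamma,\,0)+o(1)}
$$
*with probability $1-O(1/n)$. No Gaussian mixture on any $n$ points of $\mathbb R^d$ has a smaller exponent.*

**Corollary 1** *Fix $s$. Gaussian mixtures on $n$ points of $\mathbb R^d$ can achieve $\beta_s\le(\log n)^{O(1)}$ if and only if $d=\Omega(\log n)$.*

**Remark.** Small pairwise similarities are not the route to the best $\beta$. Suppose that $K_{ij}=e^{-|x_i-x_j|^2/2}\le1-\zeta$ for $i\ne j$. The open balls of radius $r=\sqrt{\zeta/2}$ around the points are disjoint. Averaging $e^{-|x-x_1|^2}$ over each ball and using Jensen's inequality gives

$$
\|Ke_1\|_2^2\le \frac{e^{r^2}\pi^{d/2}}{\operatorname{vol}B(0,r)}\le2(2d/\zeta)^{d/2}.
$$

For fixed $\zeta$, the exponent of $\beta^2$ is therefore at least $1-\gamma/2$. When $0<\gamma<2$, Gaussian kernel matrices with the optimal exponent must have off-diagonal entries tending to one.

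**Remark.** Shift invariance alone does not imply Theorem 2. On the points $1,\dots,n$ of the line, an average of $O(s\log^4n)$ cosines with random discrete Fourier frequencies has $\beta_s^2=O(s\log^4n)$, by the restricted isometry property of partial Fourier matrices (Rudelson and Vershynin 2008).

## Analysis

We prove the results in the order in which they were stated.

### Proof of Theorem 1

We adapt the packing argument for Gelfand widths of Foucart et al. (2010). We use their combinatorial lemma: for $s<N$, an $N$-set has at least $(N/4s)^{s/2}$ subsets of size $s$ whose pairwise intersections have size less than $s/2$.

By monotonicity in $s$ and $\beta\ge1$, we may assume $n\ge16s$. Let $r\ge0$ be the largest integer with $17^r<(n/8s)^{s/2}$, so that $r+1\ge cs\log(en/s)$. Let $P$ project onto the top $r$ eigenvectors of $K$, and put $E=K(I-P)$. Since $\operatorname{tr}K\le n$, we have $\|E\|_F^2\le n^2/(r+1)$. At least half of the columns of $E$ therefore have squared norm at most $2n/(r+1)$.

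Apply the combinatorial lemma to these columns. By averaging over signs, each resulting set $S$ supports a sign vector $a_S$ in

$$
\mathcal D=\{z:\ \|z\|_1\le s,\ \ \|Ez\|_2^2\le2sn/(r+1)\}.
$$

There are more than $17^r$ sets, and $P\mathcal D$ is a symmetric convex body of dimension $r$. Comparing volumes gives $S\ne T$ and $z\in\mathcal D/8$ such that $\alpha=a_S-a_T-z$ satisfies $P\alpha=0$. Then

$$
\|\alpha_S\|_1\ge\frac{3s}8,\qquad \|\alpha_{S^c}\|_1\le\frac{9s}8,\qquad
\|K\alpha\|_2=\|E\alpha\|_2\le\frac{17}8\sqrt{\frac{2sn}{r+1}} .
$$

Taking $J=S$ in (1) gives $\beta^2\ge c(r+1)$.

For the upper bound, let $r=\lceil Cs\log(en/s)\rceil$. If $r>cn$, take $K=I$. Otherwise let $A$ be an $r\times n$ matrix with independent uniform entries $\pm r^{-1/2}$. With positive probability, $A$ is a restricted isometry of order a large multiple of $s$, and $\sigma_{\min}(A^\top)\ge c\sqrt{n/r}$ (Vershynin 2012, Theorems 5.65 and 5.39). The first property gives $\|A\alpha\|_2\ge c\|\alpha_J\|_2$ on the cone (Bickel, Ritov, and Tsybakov 2009, Lemma 4.1). Thus $K=A^\top A$ has $\beta^2\le Cr$. ∎

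### Proof of Theorem 2

We need a vector that annihilates polynomials and carries a fixed share of its $\ell_1$ norm on one coordinate. Let $\mathcal P_k$ denote the polynomials on $\mathbb R^d$ of degree at most $k$.

**Lemma 1** *Let $k\ge1$, and let $X\subset\mathbb R^d$ be finite with $|X|\ge4(e(k+1))^d$. There are $x_0\in X$ and $\alpha\in\mathbb R^X$ such that*
$$
\alpha_{x_0}=1,\qquad\sum_{x\ne x_0}|\alpha_x|\le4,\qquad\sum_x\alpha_xp(x)=0\quad\text{for all }p\in\mathcal P_k .
$$

Taking powers of polynomials, as Bloom et al. (2012) do for polynomial meshes, gives such a statement with an extra logarithm of $k$ in the base. We remove it by combining the scaling method of Barthe (1998) and Forster (2002) with a classical growth bound for Hilbert functions.

*Proof.* Suppose that the conclusion fails. By the separation theorem, each $y\in X$ has a polynomial $p_y\in\mathcal P_k$ with $p_y(y)=1$ and $|p_y|\le1/4$ on $X\setminus\{y\}$.

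Write $h_Y(j)=\dim\mathcal P_j|_Y$ and $D=dk$. Choose a nonempty $Y\subseteq X$ that minimizes $\theta=h_Y(D)/|Y|$. Since $\binom{D+d}{d}\le(e(k+1))^d$, we have $\theta\le1/4$.

Let $v_y\in\mathbb R^{h_Y(D)}$ be the evaluation vectors in a basis of $\mathcal P_D|_Y$. Each $Z\subseteq Y$ has rank at least $\theta|Z|$, with equality for $Z=Y$. By the description of the matroid base polytope (Edmonds 1970), $\theta\mathbf 1$ is a convex combination of indicator vectors of bases. Hence, for every $\tau\in\mathbb R^Y$, some basis $B$ has $\sum_B\tau_y\ge\theta\sum_Y\tau_y$. The Cauchy–Binet formula now shows that

$$
\Phi(\tau)=\log\det\Big(\sum_ye^{\tau_y}v_yv_y^\top\Big)-\theta\sum_y\tau_y
$$

is bounded below. Being smooth, it has points with arbitrarily small gradient.

Define the leverage scores

$$
\ell_j(y)=\max_{q\in\mathcal P_j,\ q|_Y\ne0}\ \frac{e^{\tau_y}q(y)^2}{\sum_{z\in Y}e^{\tau_z}q(z)^2}.
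$$

They satisfy $\sum_y\ell_j(y)=h_Y(j)$ and $\partial\Phi/\partial\tau_y=\ell_D(y)-\theta$. Multiplying a maximizer for $\ell_D(y)$ by $p_y$ keeps the term at $y$ and divides every other term by at least $16$. Therefore

$$
\ell_{D+k}(y)\ge\frac{16\,\ell_D(y)}{1+15\,\ell_D(y)} .
$$

Summing over $y$ and letting the gradient tend to zero, we obtain

$$
h_Y(D+k)\ge\frac{16}{1+15\theta}\,h_Y(D)>3h_Y(D). \tag{2}
$$

We show that $h_Y$ cannot grow this fast. In graded lexicographic order, call a monomial standard if its restriction to $Y$ is not a combination of earlier monomials. Divisors of standard monomials are standard, and $h_Y(j)$ counts the standard monomials of degree at most $j$.

Pad their exponents with one more coordinate to obtain a set $O_j\subset\mathbb Z_{\ge0}^{d+1}$ of vectors with sum $j$. If $b\in O_{j+1}$ and $b_i>0$, then $b-e_i\in O_j$. Thus

$$
(j+1)h_Y(j+1)=\sum_{b\in O_{j+1}}\sum_ib_i\le\sum_{a\in O_j}\sum_i(a_i+1)=(j+d+1)h_Y(j).
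$$

It follows that $h_Y(D+k)\le(1+d/D)^kh_Y(D)\le e\,h_Y(D)$, which contradicts (2). ∎

We also need a Taylor estimate. Since $u^ke^{-u}\le k!$, every Gaussian mixture satisfies $|\varphi^{(k)}(z)|\le k!/z^k$. If $T_a$ is the Taylor polynomial of $\varphi$ of degree $k-1$ at $a>0$, then for $b>0$,

$$
|\varphi(b)-T_a(b)|\le\left(\frac{|a-b|}{\min(a,b)}\right)^k. \tag{3}
$$

For fixed $a$ and $y$, the function $x\mapsto T_a(|y-x|^2)$ lies in $\mathcal P_{2k-1}$.

It suffices to treat $s=1$. We may assume that the points are distinct, since otherwise $\beta=\infty$ for both $K$ and $\widehat K$. We index vectors by the points. A vector from Lemma 1, extended by zero, shows that $\beta^2\ge n/\|K\alpha\|_2^2$.

**Part (a).** Let $M=\lceil4(2ed)^d\rceil$. If $n<M$, the claim follows from $\beta\ge1$. Otherwise take a smallest closed ball containing at least $M$ data points, and normalize it to be $B(0,1)$. Every ball of radius $1/2$ contains fewer than $M$ points. By covering, every ball of radius $R$ contains at most $M(1+4R)^d$ points.

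Apply Lemma 1 in $B(0,1)$ with degree $2d-1$. For $|y|\ge8$ and $|x|\le1$, use (3) with $k=d$, $a=|y|^2$, and $b=|y-x|^2$. The ratio in (3) is at most $3/|y|$, and $\alpha$ annihilates the Taylor polynomial. Hence

$$
|(K\alpha)_y|\le\|\alpha\|_1(3/|y|)^d .
$$

For the other points, $|(K\alpha)_y|\le\|\alpha\|_1$. Summing over dyadic shells gives

$$
\|K\alpha\|_2^2\le M\|\alpha\|_1^2\Big[40^d+\sum_{i\ge0}(80\cdot2^i)^d\Big(\frac3{8\cdot2^i}\Big)^{2d}\Big]
\le2\cdot40^dM\|\alpha\|_1^2. \tag{4}
$$

Since $\|\alpha\|_1\le5$, this is at most $(Cd)^d$.

Now let $\varphi(z)=e^{-tz}$ in the same normalization, and let $0\preceq\widehat K\preceq K$. Bounding $\|K\|$ by the largest row sum gives

$$
\|K\|\le M\int_0^\infty e^{-u}\big(1+4\sqrt{u/t}\big)^d\,du\le MC^d\max(1,d/t)^{d/2}.
$$

On the support of $\alpha$, squared distances are at most $4$. Expanding $e^{-tz}$ at zero to degree $d-1$ gives $\alpha^\top K\alpha\le25\min\{1,(4t)^d/d!\}$. Consequently $\|\widehat K\alpha\|_2^2\le\|K\|\,\alpha^\top K\alpha\le MC^d$, which proves the second assertion.

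**Part (b).** We show that, for every integer $1\le k\le d$,

$$
n\ge(600k)^d\quad\Longrightarrow\quad\beta^2\ge\Big(\frac d{675k}\Big)^k. \tag{5}
$$

For $\rho\ge2000$, part (b) follows by taking $k=\lfloor\rho/2000\rfloor$. For $2\le\rho<2000$, it follows from Theorem 1, which gives $\beta^2\ge c\log n\ge cd$.

Put $\epsilon=(k/d)^k\ge e^{-d}$ and $M=\lceil\epsilon n\rceil$. Normalize a smallest closed ball containing at least $M$ points to be $B(0,1)$. Every open unit ball then contains at most $\epsilon n$ points.

For distinct data points $x,y$ and $|v|\le1/4$, define

$$
\psi_{xy}(v)=5\,\frac{|\langle v,y-x\rangle|}{|y-x|}+3\Big(\frac1{16}-|v|^2\Big).
$$

Let $v$ be uniform in $B(0,1/4)$. For a unit vector $\omega$, we have $\mathbb E\langle4v,\omega\rangle^{2k}\le(2k/d)^k$. Also, $1-16|v|^2$ is at most $2/d$ times the standard exponential variable $-d\log|4v|$. Therefore

$$
(\mathbb E\psi_{xy}^{2k})^{1/2k}\le\frac54\sqrt{\frac{2k}d}+\frac{3k}{4d}\le3\sqrt{\frac kd}.
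$$

Call $z\in B(x,1/4)$ *good for $x$* if

$$
\sum_{y\ne x}\psi_{xy}(x-z)^{2k}\le2\cdot9^k\epsilon n .
$$

By Markov's inequality, the good centers fill at least half of $B(x,1/4)$. For $x\in B(0,1)$, they all lie in $B(0,5/4)$. Some center $z$ is therefore good for at least $M5^{-d}/2\ge4(2ek)^d$ data points. Apply Lemma 1 to these points with degree $2k-1$.

Let $x$ be one of them, let $v=x-z$, and let $|y-z|\ge1$. Set $a=|y-z|^2-1/16$, which does not depend on $x$, and $b=|y-x|^2$. Then

$$
b\ge\frac9{16},\qquad \frac ab\ge\frac{|y-z|-1/4}{|y-z|+1/4}\ge\frac35,\qquad a-b=2\langle v,y-x\rangle+|v|^2-\frac1{16}.
$$

The ratio in (3) is thus at most $\psi_{xy}(v)$, and

$$
|(K\alpha)_y|\le\sum_x|\alpha_x|\,\psi_{xy}(x-z)^k .
$$

By Minkowski's inequality, these $y$ contribute at most $50\cdot9^k\epsilon n$ to $\|K\alpha\|_2^2$. The points with $|y-z|<1$ contribute at most $25\epsilon n$. The total is at most $675^k\epsilon n$, which proves (5). ∎

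### Proof of Theorem 3

Set $\eta=1/(40s)$. We will establish inequalities of the form

$$
\|\alpha\|_\infty\le a\|K\alpha\|_2+\eta'\|\alpha\|_1\quad\text{for all }\alpha, \tag{6}
$$

with $\eta'\le4\eta$. On the cone in (1), $\|\alpha\|_1\le5s\|\alpha\|_\infty$, so (6) implies

$$
\beta_s(K)^2\le4sna^2. \tag{7}
$$

Let $\sigma$ be the uniform probability measure on $S^{d-1}$, with $d\ge2$. A cap of Euclidean radius $r$ has measure at most $r^{d-1}$, and at least $\frac12(r/2)^{d-1}$ if $r\le2$. We use the kernel $\kappa(u,v)=e^{-t|u-v|^2/2}$ and write $f_\alpha=\sum_i\alpha_i\kappa(u_i,\cdot)$.

By the Funk–Hecke formula, the integral operator $T$ of $\kappa$ acts on spherical harmonics of degree $j$ with eigenvalue

$$
\mu_j=e^{-t}\,\Gamma(d/2)\,(2/t)^{d/2-1}I_{j+d/2-1}(t).
$$

These eigenvalues are positive and decreasing. The Bessel recurrence gives $\mu_j=\mu_{j+2}+\frac{2j+d}t\mu_{j+1}$, and hence

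$$
\mu_k\ge\mu_0\Big(1+\frac{d+2k}t\Big)^{-k}. \tag{8}
$$

The next lemma is a dual certificate argument.

**Lemma 2** *Let $u_1,\dots,u_n\in S^{d-1}$. Suppose that for every $i$ there is $g_i\in\mathcal P_k$ with $g_i(u_i)=1$, with $|g_i(u_j)|\le\eta$ for $j\ne i$, and with $\|g_i\|_{L^2(\sigma)}\le H\mu_k$. Then, for all $\alpha$,*
$$
\|\alpha\|_\infty\le H\|f_\alpha\|_{L^2(\sigma)}+\eta\|\alpha\|_1 .
$$

*Proof.* We have $\sum_j\alpha_jg_i(u_j)=\langle f_\alpha,T^{-1}g_i\rangle_{L^2(\sigma)}$ and $\|T^{-1}g_i\|_{L^2(\sigma)}\le H$. ∎

As in super-resolution (Candès and Fernandez-Granda 2014), we build certificates from powers of the Fejér kernel. Let

$$
F_N(\cos\vartheta)=\Big(\frac{\sin(N\vartheta/2)}{N\sin(\vartheta/2)}\Big)^2 .
$$

This is a polynomial of degree $N-1$ with $F_N(1)=1$, and for $u,v\in S^{d-1}$,

$$
0\le F_N(\langle u,v\rangle)\le\min\Big\{1,\frac4{N^2|u-v|^2}\Big\}. \tag{9}
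$$

To pass from $\sigma$ to a sample, we use a covariance bound of Rudi, Canas, and Rosasco (2013). For a kernel bounded by one and $n$ independent points, with probability at least $1-1/n$, the covariance operator and its empirical version satisfy $\Sigma+\delta_nI\preceq2(\widehat\Sigma+\delta_nI)$, where $\delta_n=C\log(2n)/n$. The native norm of $f_\alpha$ is at most $\|\alpha\|_1$. Thus, simultaneously for all finite expansions $f_\alpha$ with centers anywhere on the sphere,

$$
\|f_\alpha\|_{L^2(\sigma)}^2\le\frac2n\sum_{j=1}^nf_\alpha(u_j)^2+\delta_n\|\alpha\|_1^2. \tag{10}
$$

**Lemma 3** *Let $q=\lceil\log_4(40s)\rceil$, and let $C_1$ be a large universal constant. Suppose that $k\le d$ is a positive integer and $1\le n\le(k/(C_1q))^d$. For the Gaussian kernel with $t=k$, some $n$ points of $\mathbb R^d$ satisfy (6) with $\eta'=2\eta$ and $a\le(ed/k)^{Ck}/\sqrt n$.*

*Proof.* The assumptions imply $k\ge C_1q$. Jensen's inequality gives $\mu_0\ge e^{-k}$, so (8) yields $1/\mu_k\le H:=(4ed/k)^k$. Put

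$$
r=\frac{4q}k,\qquad \xi=\frac{\eta^2}{H^2}\ge(16ed/k)^{-2k}\ge(16e)^{-2d}.
$$

For large $C_1$, we have $nr^{d-1}\le d(4/C_1)^d\le\xi/16$.

If $\delta_n>\xi/2$, then $n\le C/\xi^2$. Points that are sufficiently far apart satisfy (6) with $\eta'=2\eta$ and $a=1\le C/(\xi\sqrt n)$, as required.

Otherwise, draw $n$ points from $\sigma$. The expected fraction that have a neighbor within distance $r$ is at most $\xi/16$. With positive probability, this fraction is at most $\xi/4$ and (10) holds. Remove these points, and put them back one at a time on the sphere at distance more than $r$ from all the others. This is possible because $nr^{d-1}<1$. Since $|f_\alpha|\le\|\alpha\|_1$, the matrix $K$ of the new points satisfies

$$
\|f_\alpha\|_{L^2(\sigma)}^2\le\frac2n\|K\alpha\|_2^2+\xi\|\alpha\|_1^2 .
$$

The polynomial $g_i(u)=F_{\lceil k/q\rceil}(\langle u,u_i\rangle)^q$ has degree at most $k$ and is bounded by one on the sphere. By (9), it is at most $4^{-q}\le\eta$ at the other points. Lemma 2 gives (6) with $a=H\sqrt{2/n}$ and $\eta'=2\eta$. ∎

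**Part (a).** Note that $q$ is of order $L$. If $d<C_1q$, widely separated points give $\beta^2\le2n\le n(CL/d)^d$.

Otherwise let $n_0=\lfloor(d/(C_1q))^d\rfloor$. Split $n$ into groups with sizes between $\min(n,n_0)/4$ and $n_0$, and apply Lemma 3 with $k=d$ to each group. The resulting block diagonal matrix satisfies (6) with $\eta'=2\eta$ and $a^2\le C^d/\min(n,n_0)$. After the groups are translated sufficiently far apart, the full kernel matrix satisfies (6) with the same $a$ and $\eta'=4\eta$. Since $s\le4^d$, (7) gives $\beta^2\le C^d\max(1,n/n_0)$, which proves (a).

**Part (b).** Let $k=\lceil C_1q\rho\rceil$. If $k\le d$, Lemma 3 and (7) give

$$
\beta^2\le4s(ed/k)^{2Ck}\le(ed/\rho)^{C'L\rho}.
$$

If $k>d$, part (a) gives $\beta^2\le C^k+(CL\rho/d)^d\le e^{C'L\rho}$, which suffices because $\rho\le d$. ∎

### Proof of Theorem 4

The assumptions imply $C^d=n^{o(1)}$, $d^d=n^{\gamma+o(1)}$, $s=n^{o(1)}$, and $L=d^{o(1)}$. The lower bound follows from Theorem 2(a) and $\beta\ge1$.

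For the upper bound, we can no longer move close points, so we make the certificates vanish on them. Put

$$
\rho_1=n^{1/(d-1)}=d^{1/\gamma+o(1)},\qquad r=\frac1{e\rho_1},\qquad h=\lceil2\log\rho_1\rceil .
$$

The probability that some point has $h$ others within distance $r$ is at most $n(nr^{d-1})^h\le1/n$. The probability that some pair is within distance $\rho_1^{-3}$ is at most $1/n$. Assume that neither event occurs and that (10) holds. Define

$$
R_i(u)=\prod_{j\ne i:\ |u_j-u_i|\le r}\frac{1-\langle u,u_j\rangle}{1-\langle u_i,u_j\rangle}.
$$

This polynomial has degree at most $h$, equals one at $u_i$, and vanishes at the other points within distance $r$ of $u_i$. On the sphere it is bounded by $Q=(4\rho_1^6)^h=e^{O(\log^2d)}$. Let

$$
q=\lceil\log_4(Q/\eta)\rceil=d^{o(1)},\qquad N_1=\lceil4/r\rceil,\qquad N_2=\lceil N_1q/d\rceil,
$$

and

$$
g_i(u)=R_i(u)\,F_{N_1}(\langle u,u_i\rangle)^q\,F_{N_2}(\langle u,u_i\rangle)^d .
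$$

Then $g_i(u_i)=1$, and $|g_i(u_j)|\le\eta$ for $j\ne i$ by (9). Since $h\le q$, the degree of $g_i$ is at most $k:=2N_2d$. The last factor controls the norm. By (9) and the upper bound for caps,

$$
\|g_i\|_{L^2(\sigma)}^2\le Q^2\int_0^1\Big(\frac2{N_2}\,y^{-1/(4d)}\Big)^{d-1}dy\le2Q^2(2/N_2)^{d-1}.
$$

Choose $t=k^2/d=4N_2^2d$. Integrating the kernel over a cap of radius $1/N_2$ and applying (8), we get

$$
\mu_k\ge e^{-3d}\mu_0\ge\tfrac12e^{-5d}(2N_2)^{-(d-1)}.
$$

Since $N_2\le2\max(1,\rho_1d^{-1+o(1)})$, Lemma 2 applies with

$$
H^2=Q^2C^dN_2^{d-1}\le n^{\max(1-\gamma,0)+o(1)}.
$$

As $\gamma>0$, we have $H^2\delta_n\le\eta^2$ for large $n$. Combining Lemma 2 with (10) gives (6) with $a=H\sqrt{2/n}$ and $\eta'=2\eta$. By (7), $\beta^2\le8sH^2$. ∎

### Proof of Corollary 1

The best achievable $\beta$ is nonincreasing in $d$. If $d=\Omega(\log n)$, decrease $d$ if necessary so that $2\le\rho=O(1)$, and apply Theorem 3(b).

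Otherwise $d=o(\log n)$ along a subsequence. Increase $d$ to $\max(d,\lceil4\log n/\log\log n\rceil)$. Then $\rho\to\infty$ and eventually $\rho\le\sqrt d$, so Theorem 2(b) gives $\beta^2\ge cd^{c\rho/2}=(\log n)^{\omega(1)}$. ∎

## Conclusion

We have studied how small the restricted eigenvalue constant used by Xu et al. (2015) can be. For arbitrary bounded kernels, its optimal square is of order $s\log(en/s)$. For Gaussian mixtures at bounded sparsity, the optimal square is $n/\Theta(d)^d$ when $n\ge d^d$, and it becomes polylogarithmic exactly when $d=\Omega(\log n)$. The lower bounds limit guarantees based on condition (1). They do not rule out recovering particular supports under other assumptions.

The exact dependence on large $s$ in dimension $d$ remains open. Some dependence is necessary. For $s\ge8^d$, a dimension count gives a unit vector supported on $M=8^d$ points that annihilates $\mathcal P_{2d-1}$, and (4) then gives $\beta_s^2\ge n/C^d$. We do not know whether the factor $L$ in Theorem 3 is optimal between these extremes.
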